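# OPTIMAL ERROR EXPONENTS OF BLIND DETECTION WITH LARGE ARRAYS IN INDEPENDENT NON-GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spectrum sensor is judged by how fast its two error probabilities fall as data accumulate. We determine the best exponential rates for blind detection of one source, when the numbers of antennas and samples grow in proportion and the signal energy is spread over both. The noise samples are independent and invariant under a quarter turn of the complex plane. Up to bounded gains, their laws come from a finite set and have finite Fisher information. No moment or tail condition is imposed. The optimal tradeoff is that of Gaussian noise, with the noise power of each antenna replaced by the reciprocal of its Fisher information. One eigenvalue detector attains the whole tradeoff without knowing the noise laws, the gains or the signal power. The converse follows from a non-asymptotic comparison of the optimal performance in non-Gaussian and Gaussian noise.

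***Index Terms*—** Sensor array, spectrum sensing, random matrix, error exponent, Fisher information, eigenvector localization

## 1. INTRODUCTION

A cognitive radio must decide whether a band is occupied without knowing the waveform or the channel. With $M$ antennas and $N$ samples, the usual statistic is the largest eigenvalue $\hat\lambda_1$ of the sample covariance matrix. Since real noise is often non-Gaussian, Heimann, Leshem, Zehavi and Weiss [1] asked what receiver operating characteristic (ROC) can be guaranteed without the Gaussian assumption. They bounded the false-alarm probability $P_{FA}$ and the misdetection probability $P_{MD}$ of this detector in sub-Gaussian noise. Their bound on $P_{FA}$ guarantees exponential decay when $N=\Omega(M^2)$. Tail bounds with sharp leading thresholds are now available [2]. Such results concern one statistic, and they leave open what the best detector can do.

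For Gaussian signals and noise with $M$ proportional to $N$, the error exponents of eigenvalue tests were computed by Bianchi, Debbah, Maïda and Najim [3]. In non-Gaussian noise, the classical remedy is to pass every sample through the score function of the noise [4]. In spiked matrix models, this lowers the signal-to-noise ratio (SNR) at which an eigenvalue leaves the bulk [5, 6], and the score can be learned from the data [7]. For smooth noise laws, the limiting mutual information depends on the noise only through its Fisher information [8]. Limiting error probabilities below the spectral threshold are studied in [9].

These non-Gaussian results describe typical events, whereas error exponents are decided by rare ones. The upper tail of the largest eigenvalue has the Gaussian exponent for sharp sub-Gaussian entries [10]. In general it does not. Cook, Ducatez and Guionnet [11] showed, for Wigner matrices, that a localized eigenvector can make a deviation cheaper. Section 4 gives a sub-Gaussian noise for which the score-transformed eigenvalue detector has false-alarm exponent zero. To our knowledge, the optimal exponents have not previously been determined for any non-Gaussian noise in this regime.

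We determine them for independent noise and spread signals, under the assumptions of Section 2. There are three contributions.

1. For every $M$ and $N$, and every signal ensemble with small peak amplitude, we compare the optimal ROC with that of a Gaussian problem. The comparison is multiplicative, so it applies to exponentially small probabilities.
2. We deduce a limit on the error exponents of every blind detector, even one that knows the noise laws.
3. We attain this limit with a detector that learns a nonlinearity for each antenna and deletes the antennas and samples on which the leading singular vectors concentrate.

The model and the detector are described in Section 2. The theorems and their proofs are in Section 3. Examples follow in Section 4, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Antenna $i$ records $x_i[n]=h_is[n]+v_i[n]$, for $i\le M$ and $n\le N$. In matrix form, the hypotheses are

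$$\mathcal H_0: X=V,\qquad \mathcal H_1: X=S+V,\qquad S=hs^T. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $G$ denotes a matrix of independent $\mathcal{CN}(0,1)$ entries. In asymptotic statements, $M/N\to c\in(0,1)$. A probability is *negligible* if it is $O(e^{-CN})$ for every $C$.

**The noise.** The noise is *admissible* if all $v_i[n]$ are independent and those of antenna $i$ have a common law $P_i$ that is invariant under multiplication by $j=\sqrt{-1}$. Circularly symmetric laws have this invariance.

Admissible noise comes from a *fixed family* if each $P_i$ is one of finitely many laws, rescaled by a gain from a compact subinterval of $(0,\infty)$. The laws and the interval do not depend on $M$ or $N$. The receivers may therefore be uncalibrated.

Identify $\mathbb C$ with $\mathbb R^2$. If $P$ has a density $p$ with $\sqrt p$ in the Sobolev space $H^1$, its Fisher information is $F=\int|\nabla\sqrt p|^2$ and its score is $\psi_*=-\nabla\sqrt p/\sqrt p$. Otherwise $F=\infty$. Thus $\mathcal{CN}(0,\sigma^2)$ has $F=\sigma^{-2}$. We use the standard variational formula

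$$F=\sup_\psi\ \mathbb E\{\operatorname{div}\psi(v)-|\psi(v)|^2\}, \tag{2}$$

over compactly supported $C^2$ maps $\psi:\mathbb C\to\mathbb C$. It follows from integration by parts and the Riesz representation theorem, as in [12, Ch. 4]. By concavity and symmetry, it suffices to take *equivariant* maps, for which $\psi(jx)=j\psi(x)$.

**The signal.** When the Fisher informations $F_i$ of the antennas are finite, define the effective signal

$$\tilde S=\operatorname{diag}(\sqrt{F_1},\dots,\sqrt{F_M})\,S.$$

A sequence of rank-one matrices is *$\theta$-spread* if its squared Frobenius norm is $O(N)$ and remains at least $(\theta-o(1))N$ after any $o(N)$ rows and columns are deleted.

For example, take noise from a fixed family, a constant envelope waveform of power $\Gamma$, and a channel with $\max_i|h_i|^2=O(1/M)$. If $\Gamma\sum_iF_i|h_i|^2\to\theta$, then $\tilde S$ is $\theta$-spread. We call $\theta$ the effective SNR.

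**The exponents.** Put $\lambda_+=(1+\sqrt c)^2$. For $\theta>\sqrt c$, put $\lambda_\theta=(1+\theta)(c+\theta)/\theta$. For $x\ge\lambda_+$, let $r=r(x)\ge\sqrt c$ and $\kappa=\kappa(x)>0$ solve

$$(1+r)(c+r)=rx,\qquad (1+\kappa)(c+\kappa)=\theta x.$$

For a threshold $\delta\ge\lambda_+$, define

$$E_0(\delta)=\int_{\lambda_+}^{\delta}\Big(r-\frac cr\Big)\frac{dx}x,\qquad E_1(\delta,\theta)=\int_\delta^{\lambda_\theta}(\kappa-r)\frac{dx}x, \tag{3}$$

with $E_1=0$ if $\theta\le\sqrt c$ or $\delta\ge\lambda_\theta$. Both integrands are positive inside their ranges of integration, and both functions are continuous.

**The pruned eigenvalue detector.** Fix a sequence $\psi_1=0,\psi_2,\dots$ of compactly supported equivariant $C^2$ maps, dense among such maps in the $C^1$ norm. The *candidates* are those among $\psi_1,\dots,\psi_N$ whose $C^2$ norm is at most $\log N$. Put $K=\lceil N^{1/20}\rceil$.

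1. *Learn.* Let $\hat{\mathbb E}_i$ be the average over the first $m=\lceil N/\log N\rceil$ samples of antenna $i$. Choose a candidate $\phi_i$ maximizing $\hat{\mathbb E}_i\{\operatorname{div}\phi-|\phi|^2\}$, and set
$$\hat\psi_i=\phi_i\big/\big(\hat{\mathbb E}_i|\phi_i|^2+1/\log N\big)^{1/2}.$$
These samples may contain the signal.
2. *Transform.* From the remaining samples form $Y=[\hat\psi_i(x_i[n])]$ and $A=Y/\sqrt N$.
3. *Prune.* Repeat the following at most $K$ times. Compute leading unit singular vectors $u,w$ of $A$. Call a coordinate *peaky* if its modulus exceeds $K/\sqrt N$. If the peaky coordinates of $u$ and $w$ have total energy at most $1/\log N$, stop. Otherwise delete the corresponding rows and columns.
4. *Decide* $\mathcal H_1$ if the final matrix satisfies $\|A\|^2>\delta$.

Pruning removes at most $N/K$ rows and $N/K$ columns. Step 1 is score matching [13]. Suppressing localized eigenvectors has been used in spectral clustering [14], and its role here is suggested by [11].

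## 3. NEW PERFORMANCE BOUNDS

For a random signal independent of the noise, let

$$R(\gamma)=\min_{\text{detectors}}\{\gamma P_{FA}+P_{MD}\},\qquad \gamma>0,$$

where $P_{MD}$ is averaged over the signal. This function determines the optimal ROC. Let $R_G(\gamma)$ be the same quantity for testing $G$ against $\tilde S+G$.

**Theorem 1** (Non-asymptotic ROC comparison)**.** *Consider a fixed family with finite Fisher informations. There is a function $\omega$, depending only on the family and tending to zero at zero, with the following property. For all $M,N$, let $S$ be any random matrix, of any rank, independent of the noise. Suppose that almost surely $\max_{i,n}|\tilde S_{in}|\le\varepsilon$ and $\|\tilde S\|_F^2\le\mathcal E$, where $\varepsilon$ is below a constant depending on the family. Then*

$$\sup_{\gamma>0}\ \big|\log R(\gamma)-\log R_G(\gamma)\big|\le\log2+\omega(\varepsilon)\,\mathcal E. \tag{4}$$

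**Theorem 2** (Limit on every blind detector)**.** *Consider a fixed family with finite Fisher informations, and let $\theta>0$ and $\delta>\lambda_+$. Take any sequence of detectors, which may depend on $\theta$ and on the noise laws, with $P_{FA}\le e^{-NE_0(\delta)+o(N)}$. Then there are rank-one signals, with $\|\tilde S\|_F^2=\theta N$ and $\tilde S$ $\theta$-spread, for which*

$$P_{MD}\ge e^{-NE_1(\delta,\theta)-o(N)}. \tag{5}$$

**Theorem 3** (The pruned detector attains the limit)**.** *Let $\delta>\lambda_+$. Uniformly over all admissible noise, the pruned eigenvalue detector satisfies*

$$P_{FA}\le e^{-NE_0(\delta)+o(N)}. \tag{6}$$

*If the noise comes from a fixed family with finite Fisher informations and $\tilde S$ is $\theta$-spread, then*

$$P_{MD}\le e^{-NE_1(\delta,\theta)+o(N)}. \tag{7}$$

*If every law of the fixed family has $F=\infty$, and $S$ is $\rho$-spread for some $\rho>0$, then $P_{MD}$ is negligible.*

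**Corollary 1** (Random waveforms)**.** *Consider a fixed family with finite Fisher informations, and let $\delta>\lambda_+$. Let the $s[n]$ be i.i.d. sub-Gaussian with power $\Gamma$, independent of the noise. Suppose that $\Gamma\sum_iF_i|h_i|^2\to\theta>0$ and that any $o(M)$ antennas contribute $o(1)$ to this sum. Then (7) holds with $E_1(\delta,\theta)$ replaced by*

$$\min_{0\le z\le1}\{J(z)+E_1(\delta,\theta z)\},\qquad J(z)=\sup_{t\ge0}\big\{-tz-\log\mathbb Ee^{-t|s[1]|^2/\Gamma}\big\}.$$

*For circular Gaussian $s[n]$, no detector satisfying (6) has a larger worst-case exponent over such channels.*

*Remark 1.* In the setting of Theorem 2, both errors can be made exponentially small for all $\theta$-spread signals exactly when $\theta>\sqrt c$. The optimal tradeoff is then the curve $(E_0(\delta),E_1(\delta,\theta))$, $\lambda_+<\delta<\lambda_\theta$.

*Remark 2.* By the Cramér–Rao inequality, noise of power $\sigma^2$ has $F\ge\sigma^{-2}$, with equality only in the Gaussian case. Gaussian noise is therefore least favorable along the entire curve.

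*Remark 3.* Theorem 2 concerns blind detection. A receiver that knows the modulation may do better. For signals of small peak amplitude, Theorem 1 reduces that problem to Gaussian noise as well.

The proofs use five lemmas. The first needs no smoothness beyond finite Fisher information.

**Lemma 1** (One sample)**.** *Let $v$ have a quarter-turn invariant density $p$ with $F=1$, and put $\ell_a=p(v-a)/p(v)$. Let $\langle\cdot\rangle$ be the average under any probability measure on $\{|a|\le\varepsilon\}$, and put $y=\langle\ell_a\rangle$. As $\varepsilon\to0$, uniformly in this measure and in $t\in[0,1)$,*

$$\mathbb E\frac{y}{1-t+ty}=1-2t(1-t)|\langle a\rangle|^2+o(\langle|a|^2\rangle). \tag{8}$$

*Proof.* Translation of $\sqrt p\in H^1$ is differentiable in $L^2$, and $\nabla\sqrt p=0$ almost everywhere on $\{p=0\}$. Hence

$$\sqrt{\ell_a}-1=\operatorname{Re}(\bar a\psi_*)+e_a,\qquad \mathbb Ee_a^2=o(|a|^2),\qquad \mathbb E\ell_a=1-o(|a|^2). \tag{9}$$

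Put $\mu^2=\langle|a|^2\rangle$, $z=\sqrt y-1$ and $W=\langle(\sqrt{\ell_a}-1)^2\rangle^{1/2}$. The triangle inequality gives

$$|z|\le W\le\mu|\psi_*|+\langle e_a^2\rangle^{1/2}.$$

The map $W\mapsto W\min(W,1)$ is increasing and 2-Lipschitz, and $\mu\le\varepsilon$. By dominated convergence,

$$\|W\|_{L^2}=O(\mu),\qquad \|W\min(W,1)\|_{L^2}=o(\mu). \tag{10}$$

Since $0\le y-\langle\sqrt{\ell_a}\rangle^2\le W^2$ and $\sqrt y\ge1-W$, we have

$$0\le\sqrt y-\langle\sqrt{\ell_a}\rangle\le2W\min(W,1).$$

Thus $z=\operatorname{Re}(\langle\bar a\rangle\psi_*)+o(\mu)$ in $L^2$. Quarter-turn invariance gives $\mathbb Ez^2=|\langle a\rangle|^2/2+o(\mu^2)$. Finally,

$$\frac y{1-t+ty}=1+(1-t)(y-1)-z^2k_t(z),\qquad k_t(z)=\frac{t(1-t)(2+z)^2}{1-t+t(1+z)^2}.$$

Cauchy–Schwarz gives $0\le k_t\le1$, and $k_t$ is uniformly Lipschitz on $|z|\le1/2$. So $|k_t(z)-4t(1-t)|\le C\min(|z|,1)$. Take expectations and use (9) and (10). ∎

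The second lemma is a spherical integral calculation of the kind used in [3, 15]. We use three known facts about $GG^H/N$.

- For $x>\lambda_+$, $N^{-1}\log\mathbb P\{\hat\lambda_1\ge x\}\to-E_0(x)$ [3].
- The empirical spectral distribution leaves any fixed weak neighborhood of the Marchenko–Pastur law $\nu$ with negligible probability [16]. By interlacing, this persists after a rank-one matrix is added to $G$.
- The Stieltjes transform of $\nu$ gives $c\int\lambda/(x-\lambda)\,d\nu(\lambda)=c/r(x)$.

**Lemma 2** (Gaussian noise)**.** *Let $\theta>\sqrt c$ and $\lambda_+<\delta<\lambda_\theta$.*

*(a) If $S$ has rank one and $\|S\|_F^2\ge\theta N$, then $\mathbb P\{\|S+G\|^2\le\delta N\}\le e^{-NE_1(\delta,\theta)+o(N)}$.*

*(b) If $\tilde S=\sqrt{\theta N}\,uw^H$ with independent uniform unit vectors $u,w$, then*

$$R_G\big(e^{N(E_0(\delta)-E_1(\delta,\theta))}\big)\ge e^{-NE_1(\delta,\theta)-o(N)}.$$

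*Proof.* Let $Q_k$ be the complete homogeneous symmetric polynomial of degree $k$ in the eigenvalues $\hat\lambda_i$ of $XX^H/N$. Write $(M)_k=M(M+1)\cdots(M+k-1)$. Uniform unit vectors satisfy $\mathbb E|u^HXw|^{2k}=(k!)^2N^kQ_k/((M)_k(N)_k)$. The likelihood ratio in (b) is therefore

$$L=e^{-\theta N}\sum_{k\ge0}\frac{(\theta N^2)^kQ_k}{(M)_k(N)_k}. \tag{11}$$

Define $U(x)=-c\int\log(1-\lambda/x)\,d\nu(\lambda)$ and

$$\Lambda(x)=-\theta+U(x)+\int_0^{\kappa(x)}\log\frac{\theta x}{(1+t)(c+t)}\,dt.$$

The ratio of consecutive terms shows that $\sum_k(\theta xN^2)^k/((M)_k(N)_k)$ has the last integral as its exponential rate. The single term $k=\lfloor\kappa N\rfloor$ has the same rate.

Fix $\eta>0$ and $x>x'\ge\lambda_+$, and suppose that the spectral distribution is close enough to $\nu$. If $\hat\lambda_1\le x'$, the generating function of the $Q_k$ gives $Q_k\le x^k\prod_i(1-\hat\lambda_i/x)^{-1}$. Hence, for large $N$,

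$$L\le e^{N(\Lambda(x)+\eta)}. \tag{12}$$

If instead $\hat\lambda_1\ge x$, put $q_i=\min(\hat\lambda_i,\lambda_+)/x$. Then

$$Q_k\ge x^k\prod_{i\ge2}(1-q_i)^{-1}\ \mathbb P\Big\{\sum_{i\ge2}\xi_i\le k\Big\},$$

where the $\xi_i$ are independent with $\mathbb P\{\xi_i=l\}=(1-q_i)q_i^l$. The mean of their sum, divided by $N$, is close to $c/r<\sqrt c<\kappa$. By Markov's inequality, the last probability is bounded below when $k=\lfloor\kappa N\rfloor$. Hence

$$L\ge e^{N(\Lambda(x)-\eta)}. \tag{13}$$

We claim that $E_0(x)-\Lambda(x)=E_1(x,\theta)$ on $[\lambda_+,\lambda_\theta]$. The derivatives agree, because $x\Lambda'(x)=\kappa-c/r$. At $x=\lambda_\theta$ we have $r=\kappa=\theta$ and $\partial_\theta\Lambda=\kappa/\theta-1=0$. So $E_0(\lambda_\theta)-\Lambda(\lambda_\theta)$ does not depend on $\theta$. The substitution $t=c/r$ and integration by parts give

$$U(\lambda_+)=\int_{\lambda_+}^\infty\frac cr\frac{dx}x=\int_0^{\sqrt c}\log\frac{(1+t)(c+t)}{t\lambda_+}\,dt.$$

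As $\theta\downarrow\sqrt c$, it follows that $\Lambda(\lambda_\theta)\to-\sqrt c+\int_0^{\sqrt c}\log(\sqrt c/t)\,dt=0$. Also $E_0(\lambda_\theta)\to0$, which proves the claim.

For (a), Anderson's inequality [17] reduces the problem to $\|S\|_F^2=\theta N$. By unitary invariance, the probability then equals $\mathbb E_0\{L;\hat\lambda_1\le\delta\}$, where $\mathbb E_0$ is expectation under noise alone. Split $[\lambda_+,\delta]$ into short intervals, attach $[0,\lambda_+]$ to the first, and apply (12) on each. As the mesh and $\eta$ tend to zero, the resulting upper bound on the rate tends to $\max_{[\lambda_+,\delta]}(\Lambda-E_0)=-E_1(\delta,\theta)$.

For (b), use $R_G(\gamma)=\mathbb E_0\min(\gamma,L)$. Restrict the expectation to $\hat\lambda_1\ge\delta$ and apply (13) with $x=\delta$. ∎

For the next lemma, let $v_i\sim P_i$ be a fresh noise sample. Conditionally on the training data, define

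$$\tau_i^2=\mathbb E|\hat\psi_i(v_i)|^2,\qquad a_i=\mathbb E\,\partial\hat\psi_i(v_i).$$

Here $\partial$ is the Wirtinger derivative, so that $2\operatorname{Re}\partial\psi=\operatorname{div}\psi$. Each $\hat\psi_i$ has $C^2$ norm at most $B=(\log N)^{3/2}$. The map $e\mapsto\mathbb E\hat\psi_i(v_i+e)$ is equivariant, so its constant and conjugate-linear terms vanish. Therefore

$$\mathbb E\hat\psi_i(v_i+e)=a_ie+O(B|e|^2),\qquad \mathbb E\,\hat\psi_i(v_i)^2=0. \tag{14}$$

**Lemma 3** (Training)**.** *The following statements hold outside a negligible event.*

*(a) Under $\mathcal H_0$, uniformly over admissible noise, $\tau_i\le1$ for all but $\sqrt K$ antennas.*

*(b) Under $\mathcal H_1$, with a fixed family and $\|S\|_F^2=O(N)$, all but $o(N)$ antennas satisfy $\tau_i\le1$ and the following estimates, uniformly. If the Fisher informations are finite, then $\tau_i\to1$ and $|a_i|^2\ge F_i-o(1)$. If they are all infinite, then $|a_i|\to\infty$.*

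*Proof.* Call an antenna bad if, for some candidate $\psi$, the training average of $\operatorname{div}\psi$ or of $|\psi|^2$ differs from its expectation by more than $(\log N)^{-2}$. By Hoeffding's inequality, this has probability at most $q=4N\exp(-c_1N/\log^9N)$, with $c_1>0$ absolute. The antennas are independent. So more than $\sqrt K$ are bad with probability at most $(Nq)^{\sqrt K}$, which is negligible. This proves (a).

For (b), also exclude the at most $N/K^2$ peaky coordinates of the left singular vector of $S$. Every other row of $S$ has norm $O(K)$. On such a row, the signal changes the expected training averages by $O(K\log^2N/\sqrt m)$. These averages are thus within $2(\log N)^{-2}$ of the expectations under $P_i$, and $\tau_i\le1$.

Suppose that the Fisher informations are finite. By (2), density, and compactness of the set of gains, finitely many of the $\psi_k$ suffice to approach the supremum to any given accuracy for the whole family. With $b_i=\mathbb E|\phi_i(v_i)|^2$, we obtain

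$$2\operatorname{Re}\mathbb E\,\partial\phi_i(v_i)\ge F_i+b_i-o(1). \tag{15}$$

The squared normalizing factor in Step 1 is $b_i+o(1)$. The inequality of arithmetic and geometric means now gives $|a_i|^2\ge F_i-o(1)$.

Applying (2) to multiples of $\phi_i$ gives $(\operatorname{Re}\mathbb E\,\partial\phi_i)^2\le F_ib_i$. Together with (15), this bounds $b_i$ away from zero, so $\tau_i\to1$.

If the Fisher informations are infinite, (15) holds with any fixed constant in place of $F_i$. Hence $|a_i|\to\infty$. ∎

To analyze pruning, define

$$\|A\|_K=\max\big\{\operatorname{Re}u^HAw:\ \|u\|,\|w\|\le1,\ \ \|u\|_\infty,\|w\|_\infty\le K/\sqrt N\big\}.$$

Clearly $\|A\|_K\le\|A\|$. Let $d_b(A)$ be the Frobenius distance from $A$ to the set of matrices of operator norm at most $b$.

**Lemma 4** (Pruning)**.** *Fix $0<b<t$, and let $N$ be large. If Step 3, applied to a matrix $A$, ends with a matrix of norm greater than $t$, then*

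$$\|A\|_K\ge t\big(1-2/\sqrt{\log N}\big)\qquad\text{or}\qquad d_b(A)\ge2K^{1/3}.$$

*Proof.* Suppose that the stopping rule is met. Set the peaky coordinates of the final singular vectors to zero. Each vector changes by at most $(\log N)^{-1/2}$. Extending them by zeros gives the first alternative.

Otherwise there are $K$ rounds of deletion, and the norm exceeds $t$ in each. Write the current matrix as $\sum_k\sigma_ku_kw_k^H$ and put $E=\sum_k(\sigma_k-b)_+u_kw_k^H$. Then $d_b^2=\|E\|_F^2$.

Deletion does not increase operator norms, so the new value of $d_b$ is at most the Frobenius norm of what remains of $E$. One of $u_1,w_1$ has energy at least $1/(2\log N)$ on the deleted coordinates. Hence $d_b^2$ falls by at least $(t-b)^2/(2\log N)$. Summing over the rounds gives $d_b(A)^2\ge K(t-b)^2/(2\log N)\ge4K^{2/3}$. ∎

The last lemma is Lindeberg's replacement method with a smoothed maximum [18], in multiplicative form.

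**Lemma 5** (Replacement)**.** *Let $Y$ and $Z$ have the same size, at most $N\times N$, and let each have independent entries. Let $D$ be a fixed power of $\log N$, and suppose that every entry $\xi$ satisfies $\mathbb Ee^{|\xi|/D}\le2$. Regard the entries as vectors in $\mathbb R^2$. Suppose that the norms of the differences between corresponding means sum to at most $DN$, and that those between second moment matrices sum to at most $DN^{3/2}$. Then, for fixed $t,\eta,C>0$,*

$$\begin{aligned}
\mathbb P\{\|Y\|_K\ge(t+\eta)\sqrt N\}&\le e^{o(N)}\big[\mathbb P\{\|Z\|_K\ge t\sqrt N\}+e^{-CN}\big],\\
\mathbb P\{\|Y\|_K\le t\sqrt N\}&\le e^{o(N)}\big[\mathbb P\{\|Z\|_K\le(t+\eta)\sqrt N\}+e^{-CN}\big],
\end{aligned}$$

*uniformly over such pairs.*

*Proof.* Put $\beta=\log N$. Let $u,w$ be uniform on the two convex sets in the definition of $\|\cdot\|_K$, and define

$$f(Y)=\frac1{\beta N}\log\mathbb E_{u,w}\exp\big(\beta\sqrt N\operatorname{Re}u^HYw\big).$$

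Shrink both sets by the factor $1/\beta$ towards a maximizing pair. The product of the shrunken sets has probability at least $\beta^{-4N}$, and on it $\operatorname{Re}u^HYw\ge(1-4/\beta)\|Y\|_K$. Thus

$$\Big(1-\frac4\beta\Big)\frac{\|Y\|_K}{\sqrt N}-\frac{4\log\beta}\beta\le f(Y)\le\frac{\|Y\|_K}{\sqrt N}. \tag{16}$$

Let $\chi$ be smooth and monotone, equal to $C$ on $(-\infty,t]$ and to $0$ on $[t+\eta/2,\infty)$. For the second inequality, exchange these two values. Put $H=e^{-N\chi(f)}$. By (16), it suffices to prove $\mathbb EH(Y)\le e^{o(N)}\mathbb EH(Z)$.

Put $d=\beta K^2/\sqrt N$. The derivatives of $\beta Nf$ in one entry are cumulants of variables bounded by $d$. As a function of that entry, $H$ therefore satisfies

$$|\nabla^kH|\le C'd^kH\quad(k\le3),\qquad e^{-C'd|\xi|}\le H(\xi)/H(0)\le e^{C'd|\xi|}.$$

Replace the entries of $Y$ by those of an independent copy of $Z$, one at a time, and expand to second order at $\xi=0$. Since $dD\to0$, each replacement multiplies the expectation by

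$$1+O(d\Delta_1+d^2\Delta_2+d^3D^3),$$

where $\Delta_1,\Delta_2$ are the two moment differences for that entry. The logarithm of the product is

$$O(dDN+d^2DN^{3/2}+d^3D^3N^2)=N^{4/5}(\log N)^{O(1)}=o(N).\qquad∎$$

*Proof of Theorem 1.* Multiply row $i$ by $\sqrt{F_i}$. The signal becomes $\tilde S$, and the noise laws form a finite set with $F=1$. Index the entries by $k$.

We have $R(\gamma)=\mathbb E_0\min(\gamma,L)$, where $L=\mathbb E_{\tilde S}\prod_k\ell_{\tilde S_k}$ and each factor is evaluated at its own noise sample. This identity does not require absolute continuity. The function $g(L)=\gamma L/(\gamma+L)$ lies between $\frac12\min(\gamma,L)$ and $\min(\gamma,L)$, so we compare the values of $\mathbb E_0g(L)$.

Independently for each entry, keep its noise law with probability $\alpha$, and otherwise replace it by $\mathcal{CN}(0,1)$. Form $L$ with the corresponding factors $\ell$, and put $\Psi(\alpha)=\mathbb E_0g(L)$. Then

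$$\Psi'(\alpha)=\sum_k\Big(\mathbb E_0\{g(L)\mid k\text{ kept}\}-\mathbb E_0\{g(L)\mid k\text{ replaced}\}\Big).$$

Let $L_k$ be $L$ with factor $k$ omitted. Terms with $L_k=0$ vanish. Otherwise let $\langle\cdot\rangle_k$ average over $a=\tilde S_k$, with the signal law reweighted by the other factors. With $y=\langle\ell_a\rangle_k$ and $t=L_k/(\gamma+L_k)$,

$$g(L)=g(L_k)\frac y{1-t+ty}.$$

Condition on the other entries and apply Lemma 1 to both laws. The leading terms cancel, so

$$|\Psi'(\alpha)|\le\omega_0(\varepsilon)\sum_k\mathbb E_0\{g(L_k)\langle|a|^2\rangle_k\},\qquad \omega_0(\varepsilon)\to0. \tag{17}$$

Now let $\langle\cdot\rangle$ average over the signal law reweighted by all factors. Then

$$g(L)\langle|\tilde S_k|^2\rangle=g(L_k)\frac{\langle|a|^2\ell_a\rangle_k}{1-t+ty}.$$

For small $\varepsilon$ and either law at entry $k$, (9) gives $\mathbb P\{\ell_a\ge1/2\}\ge3/4$. Markov's inequality gives $\mathbb P\{y\le4\}\ge3/4$. Hence $\mathbb E\{\ell_a/(1-t+ty)\}\ge1/16$ for each $a$. The sum in (17) is consequently at most

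$$16\,\mathbb E_0\{g(L)\langle\|\tilde S\|_F^2\rangle\}\le16\,\mathcal E\,\Psi(\alpha).$$

Integrating over $\alpha\in[0,1]$ proves (4) with $\omega=16\omega_0$. ∎

*Proof of Theorem 2.* Draw independent uniform unit vectors $u,w$, conditioned on

$$M^2\sum_i|u_i|^6\le24,\qquad N^2\sum_n|w_n|^6\le24. \tag{18}$$

Before conditioning, each left side has mean at most 6, so (18) has probability at least $1/2$. For $0\le\theta_0\le\theta$, take $\tilde S=\sqrt{\theta_0N}\,uw^H$. Its entries are $O(N^{-1/6})$. By Hölder's inequality, every sequence of such signals is $\theta_0$-spread.

In Gaussian noise, let $L'$ be the likelihood ratio for this prior and $L$ that for the unconditioned prior. Then $L'\le2L$. By unitary invariance, the conditional mean of $L'$ under $\mathcal H_0$, given the singular values, is $L$. Therefore

$$\mathbb E_0\min(\gamma,L')\ge\mathbb E_0\Big\{\frac{L'}{2L}\min(\gamma,L)\Big\}=\tfrac12\,\mathbb E_0\min(\gamma,L).$$

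Choose $\theta'>\max(\theta,\sqrt c)$ and $\lambda_+<\delta'<\min(\delta,\lambda_{\theta'})$. Put $\gamma=e^{N(E_0(\delta')-E_1(\delta',\theta'))}$. The Gaussian risk does not increase with the SNR, because a detector can add noise and rescale. Lemma 2(b) and Theorem 1 thus give

$$\gamma P_{FA}+\overline{P}_{MD}\ge e^{-NE_1(\delta',\theta')-o(N)},$$

where the bar denotes the average over the conditioned prior. Since $E_0(\delta)>E_0(\delta')$, the first term is exponentially smaller than the right side. The infimum of $E_1(\delta',\theta')$ over our choices is $E_1(\delta,\theta)$. Hence

$$\overline P_{MD}\ge e^{-NE_1(\delta,\theta)-o(N)},\qquad\text{uniformly in }\theta_0\le\theta. \tag{19}$$

Take $\theta_0=\theta$ and a signal whose misdetection probability is at least the average. ∎

*Proof of Theorem 3.* We first record a concentration estimate. Let $W$ have size at most $M\times N$ and independent centered entries, with $\mathbb EW_{in}^2=0$ and $\mathbb E|W_{in}|^2=\tau_i^2\le1$. Suppose that the entries are Gaussian, or are bounded by $B$. Then, uniformly over such matrices, for fixed $b>\sqrt{\lambda_+}$,

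$$\mathbb P\{d_b(W/\sqrt N)\ge K^{1/3}\}\ \text{ is negligible}. \tag{20}$$

In the bounded case, the norm universality theorem of [19] gives

$$\mathbb E\|W\|\le\mathbb E\|\operatorname{diag}(\tau_i)G\|+O(BN^{1/3}\log N)\le(\sqrt{\lambda_+}+o(1))\sqrt N.$$

By Talagrand's inequality [20], a convex 1-Lipschitz function of $W$ differs from its median by $x$ or more with probability at most $4e^{-x^2/(16B^2)}$. Applied to $\|W\|$, this shows that $d_b(W/\sqrt N)$ has median zero for large $N$. Applied to $\sqrt N\,d_b(W/\sqrt N)$, it gives (20). Gaussian concentration treats the other case in the same way.

From now on, condition on training data satisfying Lemma 3. The entries of $Y$ are then independent.

*False alarm.* Fix $\eta>0$ with $\sqrt\delta-2\eta>\sqrt{\lambda_+}$. Let $Y^\circ$ be $Y$ with the at most $\sqrt K$ exceptional rows set to zero, and put $\tau_i=0$ on these rows. Then

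$$\|Y-Y^\circ\|_F\le K^{1/4}B\sqrt N,\qquad \|Y-Y^\circ\|_K\le K^{5/2}B=o(\sqrt N).$$

Apply Lemma 4 with $t=\sqrt\delta$ and $b=\sqrt\delta-\eta$, and apply (20) to $Y^\circ$. Outside a negligible event, a false alarm implies $\|Y^\circ\|_K\ge(\sqrt\delta-\eta)\sqrt N$.

By (14), the entries of $Y^\circ$ and $\operatorname{diag}(\tau_i)G$ have the same first two moments. Lemma 5 gives, for every $C$,

$$P_{FA}\le e^{o(N)}\big[\mathbb P\{\|G\|\ge(\sqrt\delta-2\eta)\sqrt N\}+e^{-CN}\big].$$

Letting $\eta\to0$ proves (6). None of the estimates depends on the noise laws.

*Misdetection.* A miss implies that some submatrix of $Y$, lacking at most $N/K$ rows and $N/K$ columns, has norm at most $\sqrt{\delta N}$. There are $e^{o(N)}$ such submatrices, so it suffices to bound this probability uniformly for a fixed one.

Delete also the exceptional rows of Lemma 3(b), and the rows and columns at the peaky coordinates of the singular vectors of $S$. Call the result $Y'$, and let $S'$ be the corresponding part of $S$. Only $o(N)$ rows and columns have been lost, and the entries of $S'$ are $O(K^2/\sqrt N)$. Compare $Y'$ with

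$$Z'=\operatorname{diag}(a_i)S'+\operatorname{diag}(\tau_i)G.$$

By (14), corresponding means differ by $O(B|S_{in}|^2)$, and second moments differ by $O(B^2|S_{in}|)$. Since $\sum|S_{in}|^2=O(N)$ and $\sum|S_{in}|=O(N^{3/2})$, Lemma 5 applies:

$$\mathbb P\{\|Y'\|\le\sqrt{\delta N}\}\le e^{o(N)}\big[\mathbb P\{\|Z'\|_K\le(\sqrt\delta+\eta)\sqrt N\}+e^{-CN}\big]. \tag{21}$$

Apply Lemma 4 to $Z'/\sqrt N$, with $b=\sqrt\delta$ and $t=\sqrt\delta+2\eta$. On the event on the right of (21), the first alternative fails. The second has negligible probability by (20), because the mean of $Z'/\sqrt N$ has Frobenius norm $O(B)$. So, outside a negligible event, one of $e^{o(N)}$ submatrices

$$Z''=\operatorname{diag}(a_i)S''+\operatorname{diag}(\tau_i)G$$

has norm at most $t\sqrt N$. Here $S''$ again lacks only $o(N)$ rows and columns of $S$.

Suppose that the Fisher informations are finite, and fix such a submatrix. Dividing row $i$ by $\tau_i=1-o(1)$ gives $G$ plus a rank-one matrix. By Lemma 3(b) and the spread assumption, the latter has squared norm at least $(\theta-o(1))N$. If $E_1(\delta,\theta)>0$ and $\eta$ is small, Lemma 2(a) and continuity bound the probability by $e^{-NE_1(t^2,\theta)+o(N)}$. Letting $\eta\to0$ proves (7), which is trivial when $E_1(\delta,\theta)=0$.

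Suppose instead that the Fisher informations are all infinite. The mean of $Z''$ then has norm $\sigma$ with $\sigma/\sqrt N\to\infty$. Testing $Z''$ against the singular vectors of its mean bounds the probability by $e^{-(\sigma-t\sqrt N)^2}$, which is negligible. ∎

*Proof of Corollary 1.* For $\zeta>0$, let $T_\zeta$ be the energy of $s$, divided by $N\Gamma$, after its $\lfloor\zeta N\rfloor$ largest samples are removed. A union bound and Chernoff's bound give

$$\lim_{\zeta\to0}\limsup_{N\to\infty}N^{-1}\log\mathbb P\{T_\zeta\le z\}\le-J(z).$$

By sub-Gaussianity, the event $\|s\|^2>CN$ has an arbitrarily large exponent when $C$ is large. Every sequence of waveforms with $T_\zeta\ge z$ and $\|s\|^2\le CN$ gives a $\theta z$-spread effective signal. So (7) holds uniformly over these waveforms, with $\theta z$ in place of $\theta$. Sum over a finite grid of $z\in[0,1]$, let $\zeta\to0$, and refine the grid. This proves the first claim.

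A circular Gaussian waveform has a uniform direction, independent of its norm. For $0<z\le1$, it satisfies $\|s\|^2\le zN\Gamma$ with probability $e^{-NJ(z)+o(N)}$. Draw the direction of the effective channel as $u$ in (18), and apply (19), with $\theta z$ in place of $\theta$, conditionally on $\|s\|$. The average misdetection probability is at least $e^{-N(J(z)+E_1(\delta,\theta z))-o(N)}$, so the same holds for some channel. Optimizing over $z$ proves the second claim. ∎

## 4. EXAMPLES

The numbers below are evaluations of the formulas. No simulations are reported, and the tuning of the detector was chosen for the proofs.

Let every antenna have unit-power noise with density proportional to $\exp(-|x/g|^\alpha)$. Direct integration gives

$$F=\frac{\alpha^2\,\boldsymbol\Gamma(4/\alpha)}{4\,\boldsymbol\Gamma(2/\alpha)^2},$$

where $\boldsymbol\Gamma$ is Euler's function. Both errors can decay exponentially exactly when the received SNR $\rho=\|h\|^2\Gamma$ exceeds $\sqrt c/F$.

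| $\alpha$ | $F$ | Critical $\rho$ for $c=1/4$ |
|---|---|---|
| 4 | $4/\pi$ | 0.393 |
| 2 (Gaussian) | 1 | 0.500 |
| 1 | 1.5 | 0.333 |
| 1/2 | 8.75 | 0.057 |

Take $c=1/4$, $\rho=0.4$ and $\alpha=1/2$. At $\delta=2.5$, the optimal exponents are $E_0\approx0.051$ and $E_1\approx0.49$, and the pruned detector attains them. At this SNR, for a signal with uniformly random directions, the ordinary statistic $\hat\lambda_1$ tends to $\lambda_+=2.25$ under both hypotheses [21]. With the same threshold, it misses with probability tending to one.

Applying the exact score, as in [5, 6], does not suffice either. For $\alpha=4$ the noise is sub-Gaussian and the score is proportional to $|x|^2x$. One sample of modulus $CN^{1/6}$, with $C$ large enough, pushes the largest eigenvalue of the transformed data above a given threshold. This has probability $e^{-O(N^{2/3})}$. The false-alarm exponent of that detector is therefore zero, while (6) gives the pruned detector the Gaussian exponent.

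## 5. CONCLUSION

We determined the optimal error exponents for blind detection of a spread rank-one signal, with $M$ proportional to $N$ and independent, quarter-turn invariant noise from a fixed family with finite Fisher informations. They are the Gaussian exponents at the effective SNR $\Gamma\sum_iF_i|h_i|^2$. A largest eigenvalue test attains them after a learned nonlinearity and the deletion of a vanishing fraction of the data. Unknown noise laws, heavy tails and missing calibration thus cost nothing in the exponents. The optimal exponents for a fixed number of antennas, for channels dominated by a few antennas, and for dependent noise are not determined here.
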